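# A Dichotomy for Minimax Risks with Indirect Long-Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recovery of a function $f$ in a Besov ball from $Kf$ plus fractional Gaussian noise with parameter $H>1/2$. The operator $K$ has a wavelet-vaguelette decomposition generated by dilations and translations, with quasi-singular values $2^{-j\alpha}$, $\alpha\ge0$, and an integrable dual vaguelette. Wang (1997) stated the minimax rate under an additional near orthogonality condition. We drop this condition. For Besov indices $p,q\ge1$ and a smoothness range containing Wang's, we prove that the minimax risk either has Wang's order or is exactly zero at every noise level. The second case occurs even for an operator that satisfies the condition, so the original lower bound needs an amendment. When the vaguelettes form a compactly supported orthonormal wavelet basis, we determine exactly which case holds. For samples on a dyadic grid of the whole line and decaying vaguelettes of Hölder exponent $\beta<H-1/2$, we show under further smoothness conditions that the fastest possible rate is Wang's rate with $H$ replaced by $\beta+1/2$.

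**Running head:** Rough Vaguelettes and Long-Memory Noise

**Key words:** Besov space, fractional Gaussian noise, linear inverse problem, minimax risk, transfer operator, wavelet-vaguelette decomposition.

**AMS Subject Classification.** Primary: 62G05; 62C20; 42C40.

## 1 Introduction

A linear inverse problem asks for a function $f$ when only a noisy version of $Kf$ is available, with $K$ a known linear operator. For white noise, Donoho (1995) showed that a wavelet-vaguelette decomposition (WVD) of $K$ determines the minimax rate over a range of Besov balls. Wang (1996) treated direct observations in fractional Gaussian noise, and Wang (1997) combined the two settings. The theorem of that paper gives a minimax rate $\epsilon^{2r}$ and states that wavelet shrinkage attains it. One of its hypotheses is special to long memory: the vaguelettes must stay near orthogonal after fractional integration of order $H-1/2$.

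Later work obtained adaptive estimates and other smoothness zones [Johnstone (1999), Johnstone and Paul (2014)] and treated periodic deconvolution [Wishart (2013), Benhaddou, Kulik, Pensky and Sapatinas (2014)]. The lower bounds known to us in this literature either assume nearly independent noise coefficients or concern convolutions. Didier, Jaffard and Pipiras (2013) studied when Fourier multipliers carry wavelet bases to Riesz bases of vaguelettes.

Here we ask which rates are possible if the additional hypothesis is removed. Under the assumptions of Sections 3 and 4, which include a homogeneous WVD and the dense zone of smoothness, we obtain four results.

1. The minimax risk is either of order $\epsilon^{2r}$ or zero for every $\epsilon$. No other exponent is possible, and we give a necessary and sufficient condition for each case. Wavelet shrinkage has risk of order $\epsilon^{2r}$ in both.
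2. A decaying vaguelette of Hölder exponent $\beta>H-1/2$ always gives the first case. For each $0<\beta\le H-1/2$ we construct one that gives the second, although it meets all the stated hypotheses of Wang (1997).
3. Suppose the vaguelette is a compactly supported orthonormal wavelet with $N$ vanishing moments. The risk is zero exactly when this wavelet lacks $H-1/2$ derivatives in $L^2$ and the smoothness of $f$ plus the order of $K$ exceeds $N$, or equals $N$ with $q<\infty$.
4. For samples on a dyadic grid of the whole line, intermediate exponents do occur. Under further smoothness conditions we find the largest exponent possible for each $\beta<H-1/2$.

The dichotomy rests on whether some nonzero admissible $f$ has $Kf$ in the Cameron–Martin space of the noise. If so, rescaled copies of one such function give the lower bound, in the spirit of Donoho and Low (1992). If not, a separation argument of the kind in Donoho (1994) gives linear estimates of arbitrarily small risk.

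The third result needs a rigidity lemma for rough wavelets. Its ancestor is the theorem of Golubov (1964) that a continuous function with very small Haar coefficients is constant; see also Cohen, Daubechies and Ron (1996) on smooth functions in refinable spaces. Our proof uses the transfer operator of Eirola (1992) and Villemoes (1992). The second and fourth results use the old idea of moving a signal to frequencies where the noise is weak. Random designs reduce the effect of long memory in a related way [Efromovich (1999), Yang (2001)].

Section 2 describes the models, and Section 3 the operators and examples. The theorems are stated in Section 4 and proved in Section 5.

## 2 Long-Memory Noise Models

Fix $1/2<H<1$ and put $d=H-1/2$. Functions are real valued, $[\cdot,\cdot]$ is the inner product of $L^2=L^2(\mathbb R)$, and $\tilde g(\omega)=\int g(x)e^{-\mathrm i\omega x}dx$. Let
$$|g|_s^2=\frac1{2\pi}\int|\omega|^{2s}|\tilde g(\omega)|^2d\omega,\qquad W^d=\{g\in L^2:|g|_d<\infty\}.$$
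The continuous model is
$$Y(dx)=(Kf)(x)\,dx+\epsilon^{2-2H}B_H(dx),\qquad x\in\mathbb R,\tag{1}$$
where $B_H$ is fractional Brownian motion and $f$ is supported in $[0,1]$. This means that we observe
$$Y(\ell)=[Kf,\ell]+\epsilon^{2-2H}Z(\ell)$$
for all $\ell\in L^2$ with $|\ell|_{-d}<\infty$, where $Z$ is a centered Gaussian linear process with $\operatorname{Var}Z(\ell)=|\ell|_{-d}^2$. As $d<1/2$, every $\ell\in L^1\cap L^2$ is allowed. By the Cameron–Martin theorem, if $K(f-f')\in W^d$, the Kullback–Leibler divergence between the laws under $f$ and $f'$ is
$$|K(f-f')|_d^2\big/\big(2\epsilon^{4-4H}\big).\tag{2}$$

The sampled model is
$$y_i=(Kf)(i/n)+\varepsilon_i,\qquad i\in\mathbb Z,\quad n=2^J.\tag{3}$$
The errors are centered, stationary and Gaussian, with spectral density $\asymp|\xi|^{-2d}$ on $[-\pi,\pi]$. The increments of $B_H$ are an example. Formally, (3) corresponds to (1) with $\epsilon=n^{-1/2}$. For a sequence $x\in\ell^2$ write $\tilde x(\xi)=\sum_kx(k)e^{-\mathrm ik\xi}$. Shifting the mean in (3) by $x$ gives a divergence of order
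$$\int_{-\pi}^{\pi}|\xi|^{2d}|\tilde x(\xi)|^2d\xi.\tag{4}$$

## 3 Wavelets, Vaguelettes and Operators

**Wavelets.** For $\lambda=(j,k)\in\mathbb Z^2$ and any $g$, put $g_\lambda(x)=2^{j/2}g(2^jx-k)$. Let $\psi$ be a Daubechies wavelet whose regularity and number of vanishing moments exceed the index $\sigma$ below. Write $\theta_\lambda=[f,\psi_\lambda]$ and $\theta_j=(\theta_{j,k})_k$.

Let $\Lambda$ be the set of $\lambda$ for which the support of $\psi_\lambda$ meets $[0,1]$. It has $O(1+2^j)$ elements at level $j$. Let $P$ be the orthogonal projection onto the levels $j<0$. Its range is spanned by the integer translates of a compactly supported scaling function. Hence $P$ has finite rank on functions supported in $[0,1]$.

**WVD.** A system $(g_\lambda)$ is *near orthogonal* if $\|\sum x_\lambda g_\lambda\|_2\asymp\|x\|_{\ell^2}$. Let $u\in L^1\cap L^2$ and $v\in L^2$ generate near orthogonal systems $(u_\lambda)$ and $(v_\lambda)$ that are biorthogonal. For $\alpha\ge0$, the operator with this WVD is
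$$Kf=\sum_\lambda2^{-j\alpha}\theta_\lambda v_\lambda,\qquad f\in\mathcal D=\Big\{f\in L^2:\sum_\lambda4^{-j\alpha}\theta_\lambda^2<\infty\Big\}.\tag{5}$$
Thus $K\psi_\lambda=2^{-j\alpha}v_\lambda$ and $[Kf,u_\lambda]=2^{-j\alpha}\theta_\lambda$. As in Wang (1997), the vaguelettes are not required to span $L^2$. The additional hypothesis of that paper is:

**(W)** The system $\{2^{jd}(-\Delta)^{-d/2}u_\lambda\}$ is near orthogonal.

For $0<\beta<1$, call $v$ *$\beta$-regular* if, for all $x$ and all $|t|\le1$,
$$|v(x)|\lesssim(1+|x|)^{-2},\qquad|v(x+t)-v(x)|\lesssim|t|^\beta(1+|x|)^{-2}.$$
Since $|v|_d^2$ is a multiple of $\int\|v(\cdot+t)-v\|_2^2|t|^{-1-2d}dt$, such a $v$ lies in $W^d$ when $\beta>d$.

**Example 1. Integration and fractional integration.** Here $|\tilde v(\omega)|\asymp|\omega|^{-\alpha}|\tilde\psi(\omega)|$, so $v\in W^d$ for a sufficiently regular $\psi$.

**Example 2. Weierstrass vaguelettes.** Let $\chi$ be a Meyer scaling function in the Schwartz class. Its integer translates are orthonormal, and $\tilde\chi$ is supported in $[-4\pi/3,4\pi/3]$ [Daubechies (1992, chapters 4 and 5)]. For $0<\beta<1$, put $c_\beta=(4^\beta-1)^{1/2}$ and
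$$w^m(x)=\sqrt2\,\chi(x)\cos\{2\pi(2^{m+2}+4)x\},\qquad u=v=c_\beta\sum_{m\ge1}2^{-m\beta}w^m.$$
In the frequency variable $\omega/2\pi$, the spectrum of $w^m_{j,k}$ lies in $\pm I_{j,m}$, where
$$I_{j,m}=2^{j+m+2}+2^j[10/3,\,14/3]\subset(2^{j+m+2},2^{j+m+3}).\tag{6}$$
These intervals are disjoint: the octave determines $j+m$, and the offset within it determines $j$, because $14/3<20/3$.

The integer translates of each $w^m$ are orthonormal. Indeed, $2\cos^2t=1+\cos2t$, and the doubled frequency lies outside the spectrum of $\chi(\cdot-k)\chi(\cdot-k')$. So the whole family $(w^m_\lambda)_{m,\lambda}$ is orthonormal, and so is $(v_\lambda)$.

The function $v$ decreases rapidly, and all its moments vanish. It is $\beta$-regular because $\sum_m2^{-m\beta}\min(1,2^m|t|)\lesssim|t|^\beta$. We write $K_\beta$ for the resulting operator (5).

**Example 3. Change of wavelet basis.** Let $u=v$ be the wavelet of a multiresolution analysis with a compactly supported orthonormal scaling function $\Phi$. No continuity is required. Let $N\ge1$ be the exact number of vanishing moments of $v$. The operator (5) has dense range, and it is unitary when $\alpha=0$.

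## 4 Main Results

Let $1\le p,q\le\infty$. For $f\in L^2$ supported in $[0,1]$, we use the Besov norm
$$\|f\|_{B^\sigma_{p,q}}=\|Pf\|_2+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|\theta_j\|_p\big)_{j\ge0}\Big\|_{\ell^q}$$
[Meyer (1992)]. Equivalent norms give the same results. Let $\mathcal V$ be the space of such $f$ that have finite norm and lie in $\mathcal D$, and let $\mathcal F$ be the ball of a fixed radius about zero in $\mathcal V$. Membership in $\mathcal D$ imposes finitely many linear conditions on $Pf$, and none if $\alpha<1/2$.

Let $R(\epsilon;\mathcal F)$ be the minimax risk in (1) for the loss $\|\hat f-f\|^2_{L^2[0,1]}$, and $R_L(\epsilon;\mathcal F)$ the minimax risk among linear estimates. Let $R_W(\epsilon;\mathcal F)$ be the minimax risk among the shrinkage estimates
$$\hat f=\sum_{\lambda\in\Lambda}\eta_{t_j}\big(2^{j\alpha}Y(u_\lambda)\big)\psi_\lambda,$$
where $\eta_t$ is the soft or the hard threshold rule. Put $p_-=\min(p,2)$ and
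$$\sigma'=\sigma+\frac12-\frac1{p_-},\qquad r(\sigma,H)=\frac{2\sigma(1-H)}{\sigma+1+\alpha-H}.$$
Write $r=r(\sigma,H)$ and $r'=r(\sigma',H)$. We assume
$$\sigma>\Big(\frac1{p_-}-\frac12\Big)\max\{1,\,2(\alpha+1-H)\}.\tag{7}$$
Every $\sigma>0$ allowed in Wang (1997) satisfies (7). Finally, let
$$\mathcal X=\{f\in\mathcal V:Kf\in W^d\}.$$

**Theorem 1.** *Let $K$ be given by (5), and assume (7). Then $R_W(\epsilon;\mathcal F)\asymp\epsilon^{2r}$ as $\epsilon\to0$, and the following hold.*

*(a) If $\mathcal X\ne\{0\}$, then $R(\epsilon;\mathcal F)\asymp\epsilon^{2r}$ and $R_L(\epsilon;\mathcal F)\asymp\epsilon^{2r'}$ as $\epsilon\to0$.*

*(b) If $\mathcal X=\{0\}$, then $R(\epsilon;\mathcal F)=R_L(\epsilon;\mathcal F)=0$ for every $\epsilon>0$.*

*Case (a) holds whenever $v\in W^d$, in particular when $v$ is $\beta$-regular with $\beta>H-1/2$.*

**Theorem 2.** *The operator $K_\beta$ of Example 2 satisfies (W) for every $\beta\in(0,1)$. Under (7), it falls in case (b) if and only if $\beta\le H-1/2$.*

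**Theorem 3.** *Let $K$ be as in Example 3, and assume (7). Case (b) holds if and only if both of the following are true:*

*(i) $v\notin W^d$;*

*(ii) either $\sigma+\alpha>N$, or $\sigma+\alpha=N$ and $q<\infty$.*

For the sampled model, suppose that $v$ is $\beta$-regular and $\sigma'+\alpha>1/2$. The series (5) then converges uniformly, so (3) is well defined. Let $R_n(K;\mathcal F)$ be its minimax risk.

**Theorem 4.** *Let $0<\beta<H-1/2$ and $H_\beta=\beta+1/2$. Assume $\sigma'+\alpha>1/2$, and assume (7) with $H_\beta$ in place of $H$. As $n=2^J\to\infty$, every operator (5) with a $\beta$-regular $v$ satisfies*
$$R_n(K;\mathcal F)\gtrsim n^{-r(\sigma,H_\beta)}.$$
*The bound is attained in Example 2:*
$$R_n(K_\beta;\mathcal F)\asymp n^{-r(\sigma,H_\beta)}.$$

**Remark 1.** By Theorem 2, the lower bounds in theorem 1 of Wang (1997) and the inequality $R_W\lesssim R$ do not follow from the hypotheses stated there. That proof replaces (1) by the coefficients $Y(u_\lambda)$, which are not sufficient statistics in Example 2. The exact requirement is $\mathcal X\ne\{0\}$. It holds in Example 1, so the conclusions for those operators stand. For white noise $W^0=L^2$, and case (b) cannot occur.

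**Remark 2.** Case (b) also occurs with complete vaguelettes, for every $H>1/2$. For $0<\zeta<1$, take a real four-term filter $\mu$ with $\mu(0)=1$ and
$$|\mu(\xi)|^2=(1-\zeta)\cos^2(\xi/2)+\zeta\cos^2(3\xi/2).$$
It has no zero in $(-\pi,\pi)$, so it generates an orthonormal wavelet [Daubechies (1992, section 6.3)]. We show in Section 5.4 that $N=1$, and that (i) holds exactly when
$$\zeta\ge2^{1-2H}(2^{2-2H}-1).\tag{8}$$
Take such a $\zeta$, with $\alpha=0$ and $p=q=2$. Then $K$ is unitary. The minimax risk has order $\epsilon^{2r}$ for $\sigma<1$ and is zero for $\sigma\ge1$. Thus no condition on the vaguelettes and $H$ alone can separate (a) from (b).

**Remark 3.** Suppose $p\ge2$ and $\sigma+\alpha>1/2$. As $\beta$ varies, the exponents in Theorem 4 fill the open interval between the long-memory exponent $r(\sigma,H)$ and the white noise exponent $r(\sigma,1/2)$. The lower bound also holds if only $y_1,\dots,y_n$ are observed. Our upper bound uses samples on the whole line. We do not determine the sampled rates for Example 3.

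## 5 Proofs

### 5.1 Preliminary bounds

For $f\in\mathcal F$ and $j\ge0$, Hölder's inequality gives
$$\|\theta_j\|_2\lesssim2^{-j\sigma'},\tag{9}$$
and $\sigma'>0$ by (7). The set $\mathcal F$ is convex and symmetric. It is closed in $L^2$, by Fatou's lemma and because $P\mathcal V$ is finite dimensional. By (9) it is compact. The operator $K$ is bounded on $P\mathcal V$ and on the kernel of $P$, so it is $L^2$-continuous on $\mathcal V$.

For $0<\delta<1$ and $a>0$, put
$$\tau_j=\delta\,2^{j(a-1/2)},\qquad Q=\delta^{2\sigma/(\sigma+a)},$$
and choose $j_*\ge0$ with $2^{j_*}\asymp\delta^{-1/(\sigma+a)}$. Then
$$2^{j_*}\tau_{j_*}^2\asymp4^{-j_*\sigma}\asymp Q,\qquad2^{j_*(\sigma+1/2)}\tau_{j_*}\asymp1.\tag{10}$$
The next lemma is the usual threshold calculation [compare Donoho (1995)]. We include it to show that it needs no assumption on dependence.

**Lemma 1.** *Suppose $\sigma'>0$ and $\sigma>(2/p-1)a$, and let $0\le j_1\le\infty$. For $\lambda\in\Lambda$ with $j\le j_1$, let $y_\lambda=\theta_\lambda+z_\lambda$, where $z_\lambda$ is centered normal with standard deviation $\lesssim\tau_j$. For suitable thresholds, the estimate $\sum_{j\le j_1}\eta_{t_j}(y_\lambda)\psi_\lambda$ has risk $\lesssim Q+4^{-j_1\sigma'}$ on $\mathcal F$. With zero thresholds and $j_1<\infty$, its risk is $\lesssim\delta^24^{aj_1}+4^{-j_1\sigma'}$.*

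*Proof.* By (9), the omitted levels contribute $O(4^{-j_1\sigma'})$. For $j<0$ we have $\|\psi_\lambda\|_{L^2[0,1]}\lesssim2^{j/2}$. By Minkowski's inequality, with zero thresholds these levels contribute at most a multiple of $(\sum_{j<0}\delta2^{ja})^2\lesssim\delta^2$. A level $j\ge0$ with zero threshold contributes $O(\delta^24^{aj})$. This proves the last assertion.

Now take $t_j=0$ for $j\le j_*$, at a cost of $O(Q)$. If $p\ge2$, take $t_j=\infty$ for $j>j_*$ and use (9). If $p<2$, take $t_j=A\sqrt l\,\tau_j$ for $j=j_*+l$, $l\ge1$. Both threshold rules satisfy
$$|\eta_t(\theta+z)-\theta|\le3\min(|\theta|,t)+3|z|\,1(|z|>t/2).$$
So level $j_*+l$ contributes at most a multiple of
$$\|\theta_j\|_p^p\,t_j^{2-p}+2^j\tau_j^2e^{-cA^2l}\lesssim Q\Big\{(A^2l)^{1-p/2}\,2^{-l\{p\sigma-(2-p)a\}}+4^{al}e^{-cA^2l}\Big\}.$$
For large $A$, the sum over $l$ is $O(Q)$. ∎

We use Assouad's lemma in its averaged form [Tsybakov (2009, section 2.7.2)]. Let $f_1,\dots,f_L$ be orthonormal in $L^2[0,1]$. Suppose that changing one sign in $\tau\sum_k\pm f_k$ always gives a divergence of at most $A$. Then the risk of any estimate, averaged over all signs, is at least $c(A)L\tau^2$ with $c(A)>0$.

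### 5.2 Proof of Theorem 1

Take $\delta=\epsilon^{2-2H}$ and $a=\alpha+1-H$. Then $Q=\epsilon^{2r}$ and $\tau_j=\delta2^{j(\alpha-d)}$.

*Shrinkage and linear upper bounds.* The variable $2^{j\alpha}Y(u_\lambda)$ is normal with mean $\theta_\lambda$ and standard deviation $|u|_{-d}\tau_j$. Lemma 1 gives $R\le R_W\lesssim\epsilon^{2r}$. With $2^{j_1}\asymp\delta^{-1/(\sigma'+a)}$, it gives $R_L\lesssim\epsilon^{2r'}$.

Let $\Lambda_*$ index the wavelets at level $j_*$ that are supported in $[0,1]$. For small $\epsilon$ there are $\asymp2^{j_*}$ of them. By (10), the two functions $\pm c\tau_{j_*}\sum_{\Lambda_*}\psi_\lambda$ lie in $\mathcal F$ for a small $c>0$. An estimate of $\theta_\lambda$ based on $Y(u_\lambda)$ alone has average risk $\gtrsim\tau_{j_*}^2$ at these two points. Summing over $\Lambda_*$ and using Bessel's inequality gives $R_W\gtrsim\epsilon^{2r}$.

*Case (a).* Let $Df(x)=f(2x)$. From (5), $KDf=2^{-\alpha}DKf$, so $D\mathcal X\subset\mathcal X$. For nonzero $f\in\mathcal X$, the supports of $f,Df,D^2f,\dots$ have distinct right endpoints. These functions are therefore linearly independent. Since $P\mathcal X$ is finite dimensional, there is $F\in\mathcal X$ with
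$$PF=0,\qquad\|F\|_2=1.$$

Fix $j\ge0$. The functions $F_{j,k}$, $0\le k<2^j$, have essentially disjoint supports in $[0,1]$, so they are orthonormal. For $l\ge0$ we have $(\psi_{l,k'})_{j,k}=\psi_{l+j,\,k'+2^lk}$, and likewise for $v$. Because $F$ has no negative levels, it follows that
$$KF_{j,k}=2^{-j\alpha}(KF)_{j,k},\qquad|KF_{j,k}|_d=2^{j(d-\alpha)}|KF|_d.\tag{11}$$
The nonzero coefficients of $F$ at level $l$ lie in an interval of length $O(2^l)$. Their translates by multiples of $2^l$ have bounded overlap, and hence
$$\Big\|\sum_kx_kF_{j,k}\Big\|_{B^\sigma_{p,q}}\lesssim2^{j(\sigma+1/2-1/p)}\|x\|_p.\tag{12}$$

Consider the prior $c\tau_j\sum_k\pm F_{j,k}$ with independent uniform signs. By (2) and (11), changing one sign gives a bounded divergence. By Assouad's lemma, for every $j\ge0$ the Bayes risk is $\gtrsim2^j\tau_j^2$. For $j=j_*$ and small $c$, the prior is supported in $\mathcal F$, by (10) and (12). Thus $R\gtrsim\epsilon^{2r}$. This also bounds $R_L$ when $p\ge2$.

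For $p<2$, take $2^j\asymp\delta^{-1/(\sigma'+a)}$. Consider the prior $\pm c2^{j/2}\tau_jF_{j,k}$, with the sign and $k$ independent and uniform. By (12) it is supported in $\mathcal F$ for small $c$. It has the same mean and covariance as the sign prior at level $j$. The risk of a linear estimate is quadratic in $f$, so it has the same average under both priors. Therefore $R_L\gtrsim2^j\tau_j^2\asymp\epsilon^{2r'}$.

*Case (b).* Fix $e\in L^2$ and $\kappa>0$. The set $G=\{g\in W^d:|g|_d\le1\}$ is convex, and it is closed in $L^2$ by Fatou's lemma. Hence
$$\mathcal A=\{(Kf+g,\,[f,e]):f\in\mathcal F,\ g\in G\}\subset L^2\times\mathbb R$$
is convex and closed, being the sum of a compact set and a closed set.

The point $(0,\kappa)$ is not in $\mathcal A$, because $Kf+g=0$ forces $f\in\mathcal X=\{0\}$. By separation, there are $\ell\in L^2$ and $c\in\mathbb R$ such that
$$c[f,e]-[Kf+g,\ell]<c\kappa\qquad\text{for all }f\in\mathcal F,\ g\in G.$$
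Taking $f=g=0$ shows that $c>0$, so we may assume $c=1$. Now take $g=0$ and $f=0$ in turn. By symmetry,
$$\sup_{\mathcal F}\big|[f,e]-[Kf,\ell]\big|\le\kappa,\qquad|\ell|_{-d}=\sup_{g\in G}[g,\ell]\le\kappa.$$
So $Y(\ell)$ estimates $[f,e]$ with mean squared error at most $(1+\epsilon^{4-4H})\kappa^2$ on $\mathcal F$.

Given $\kappa'>0$, compactness gives orthonormal $e_1,\dots,e_L$ whose span is within $\kappa'$ of every $f\in\mathcal F$. With the corresponding $\ell_1,\dots,\ell_L$, the linear estimate $\sum_kY(\ell_k)e_k$ has risk at most $\kappa'^2+L(1+\epsilon^{4-4H})\kappa^2$. Letting $\kappa\to0$ and then $\kappa'\to0$ gives $R_L=R=0$.

Finally, if $v\in W^d$, then every $\psi_\lambda$ supported in $[0,1]$ belongs to $\mathcal X$. ∎

### 5.3 Proof of Theorem 2

By (6), the functions $\sum_kx_{j,k}w^m_{j,k}$ have disjoint spectra for different $(j,m)$, and $|\omega|\asymp2^{j+m}$ on each spectrum. For $s=\pm d$ this gives
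$$\Big|\sum_\lambda x_\lambda v_\lambda\Big|_s^2\asymp\Big(\sum_{m\ge1}4^{m(s-\beta)}\Big)\sum_\lambda4^{js}x_\lambda^2.$$
For $s=-d$ the first factor is finite, which proves (W). For $s=d$ it is finite exactly when $\beta>d$, and then $v\in W^d$. If $\beta\le d$, then $|K_\beta f|_d=\infty$ for every $f\ne0$, so $\mathcal X=\{0\}$. ∎

Here the recovery is explicit. The variables $c_\beta^{-1}2^{j\alpha+m\beta}Y(w^m_\lambda)$, $m\ge1$, are independent with mean $\theta_\lambda$. For $\beta\le d$ their variances are bounded, so their averages converge almost surely to $\theta_\lambda$.

### 5.4 Proof of Theorem 3

Write $\tilde\Phi(2\xi)=\mu(\xi)\tilde\Phi(\xi)$. We use the standard facts that $|\tilde\Phi|\le1$, that $|\mu(\xi)|^2+|\mu(\xi+\pi)|^2=1$, and that
$$\mu(\xi)=(1+e^{-\mathrm i\xi})^N\mu_1(\xi),\qquad\mu_1(\pi)\ne0,$$
with $\mu_1$ a trigonometric polynomial [Daubechies (1992, chapters 5 and 6)]. Define an operator $S$ on sequences and the transfer operator $T$ by
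$$\widetilde{Sx}(\xi)=\sqrt2\,\mu_1(\xi)\tilde x(2\xi),\qquad Th(\xi)=(|\mu_1|^2h)(\xi/2)+(|\mu_1|^2h)(\xi/2+\pi).$$
For a cosine polynomial $h$, put $\langle x,x'\rangle_h=(2\pi)^{-1}\int_{-\pi}^\pi h\,\tilde x\,\overline{\tilde x'}$. A change of variable gives $\langle Sx,Sx'\rangle_h=\langle x,x'\rangle_{Th}$.

The operator $T$ preserves the space of cosine polynomials of degree at most that of $|\mu_1|^2$. It also preserves the cone of nonnegative elements of this space. Let $\rho$ be its spectral radius there. In finite dimensions, a linear map preserving a closed, pointed, convex cone with nonempty interior has an eigenvector in the cone for its spectral radius [Birkhoff (1967)]. Fix such an $h\ge0$, $h\not\equiv0$. Then
$$\langle Sx,Sx'\rangle_h=\rho\,\langle x,x'\rangle_h.\tag{13}$$
Let $\mathbf 1_k$ denote the unit sequence at $k$.

**Lemma 2.** *We have $h(0)>0$. If $\rho<4^{-d}$, then $v\in W^d$.*

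*Proof.* If $h(\xi)=0$, then $Th(\xi)=0$. So $h$ vanishes at each of the points $\xi/2$ and $\xi/2+\pi$ at which $\mu_1\ne0$, and there is always at least one such point.

Suppose $h(0)=0$. Since $\mu_1(\pi)\ne0$, we get $h(\pi)=0$. By induction, $h$ has zeros $\xi_l$ with $2^l\xi_l\equiv\pi\pmod{2\pi}$ for all $l\ge0$. These are distinct modulo $2\pi$, which is impossible for a nonzero trigonometric polynomial.

For $\pi/2\le|\xi|\le\pi$, the product
$$\prod_{l=0}^{j-1}(1+e^{-\mathrm i2^l\xi})=\frac{1-e^{-\mathrm i2^j\xi}}{1-e^{-\mathrm i\xi}}$$
is bounded. Hence $|\tilde\Phi(2^j\xi)|\lesssim\prod_{l=0}^{j-1}|\mu_1(2^l\xi)|$. For any $\rho_1>\rho$ it follows that
$$\int_{2^{j-1}\pi\le|\omega|\le2^j\pi}|\tilde\Phi|^2\lesssim\|S^j\mathbf 1_0\|_2^2=\frac1{2\pi}\int_{-\pi}^\pi T^j1\lesssim\rho_1^j.$$
If $\rho<4^{-d}$, this gives $\Phi\in W^d$, and so $v\in W^d$. ∎

The main step is the following rigidity property.

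**Lemma 3.** *Suppose $\rho\ge4^{-d}$. Let $g\in W^d$ and $\gamma_j(k)=[g,v_{j,k}]$. If $\|\gamma_j\|_1=o(2^{-j(N-1/2)})$ as $j\to+\infty$, then $g=0$.*

*Proof.* Let $c_j(k)=[g,\Phi_{j,k}]$, and let $b_j$ be its $N$th difference, so that $\tilde b_j(\xi)=(1-e^{-\mathrm i\xi})^N\tilde c_j(\xi)$. The wavelet reconstruction formula has the form
$$\tilde c_{j+1}(\xi)=\sqrt2\,\mu(\xi)\tilde c_j(2\xi)+\mu_2(\xi)\tilde\gamma_j(2\xi),$$
with $\mu_2$ a trigonometric polynomial. Multiplying by $(1-e^{-\mathrm i\xi})^N$ gives
$$b_{j+1}=Sb_j+U\gamma_j,\tag{14}$$
where $U$, like $S$, inserts zeros and then applies a finite filter.

The first difference of $c_j$ is the coefficient sequence of $g-g(\cdot-2^{-j})$. Bessel's inequality, followed by dominated convergence on the Fourier side, gives
$$\|b_j\|_2\le2^{N-1}\|g-g(\cdot-2^{-j})\|_2=o(2^{-jd}).\tag{15}$$

Fix a large $j$ and any $k$, and put $s_l=S^l\mathbf 1_k$. By (13) and (14),
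$$\rho^{-l-1}\langle b_{j+l+1},s_{l+1}\rangle_h-\rho^{-l}\langle b_{j+l},s_l\rangle_h=\rho^{-l-1}\langle U\gamma_{j+l},s_{l+1}\rangle_h.\tag{16}$$
The form $\langle\cdot,\cdot\rangle_h$ is nonnegative and bounded on $\ell^2$, and $\langle s_l,s_l\rangle_h=\rho^l\langle\mathbf 1_0,\mathbf 1_0\rangle_h$. By the Cauchy–Schwarz inequality, for every $x\in\ell^2$,
$$\rho^{-l}|\langle x,s_l\rangle_h|\lesssim\rho^{-l/2}\|x\|_2\le2^{ld}\|x\|_2.\tag{17}$$
By (15) and (17), $\rho^{-l}\langle b_{j+l},s_l\rangle_h\to0$ as $l\to\infty$. Summing (16) therefore gives
$$\langle b_j,\mathbf 1_k\rangle_h=-\sum_{l\ge0}\rho^{-l-1}\langle U\gamma_{j+l},s_{l+1}\rangle_h.$$

The filters are finite and $h$ is a polynomial. So the $l$th term involves only those $\gamma_{j+l}(k')$ with $|k'-2^lk|\le C2^l$, for a fixed $C$. Apply (17) with $\gamma_{j+l}$ restricted to this window, and bound the $\ell^2$ norm by the $\ell^1$ norm. We obtain
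$$|\langle b_j,\mathbf 1_k\rangle_h|\lesssim\sum_{l\ge0}2^{ld}\sum_{|k'-2^lk|\le C2^l}|\gamma_{j+l}(k')|.$$
The windows have bounded overlap as $k$ varies. Since $d<1/2\le N-1/2$,
$$\sum_k|\langle b_j,\mathbf 1_k\rangle_h|\lesssim\sum_{l\ge0}2^{ld}\|\gamma_{j+l}\|_1=o(2^{-j(N-1/2)}).$$
The numbers $\langle b_j,\mathbf 1_k\rangle_h$ are the Fourier coefficients of $h\tilde b_j$. Hence
$$\operatorname*{ess\,sup}_\xi\ h(\xi)\,|1-e^{-\mathrm i\xi}|^N\,|\tilde c_j(\xi)|=o(2^{-j(N-1/2)}).\tag{18}$$

The projection $\sum_kc_j(k)\Phi_{j,k}$ converges to $g$ in $L^2$. Its Fourier transform is $2^{-j/2}\tilde c_j(2^{-j}\omega)\tilde\Phi(2^{-j}\omega)$. Put $\xi=2^{-j}\omega$ in (18) and use $h(0)>0$. This shows that the transform tends to zero for almost every $\omega$. Thus $g=0$. ∎

Applied to $g=v$, Lemma 3 shows that $v\notin W^d$ when $\rho\ge4^{-d}$. With Lemma 2, this recovers the known equivalence of (i) and $\rho\ge4^{-d}$ [Eirola (1992), Villemoes (1992)].

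*Sufficiency.* Assume (i) and (ii), and let $f\in\mathcal X$. For $g=Kf$ we have $\gamma_j=2^{-j\alpha}\theta_j$. By Hölder's inequality,
$$\|\gamma_j\|_1\lesssim2^{-j(\sigma+\alpha-1/2)}\cdot2^{j(\sigma+1/2-1/p)}\|\theta_j\|_p.$$
The sequence after the dot is bounded, and it tends to zero if $q<\infty$. By (ii), Lemma 3 applies. So $Kf=0$, and $f=0$.

*Necessity.* If (i) fails, then case (a) holds by Theorem 1. Suppose that (ii) fails. Choose $j_0\ge0$ such that $\psi_{j,k}$ is supported in $[0,1]$ whenever $j\ge j_0$ and the support of $v_{j,k}$ meets $[1/3,2/3]$.

Choose a nonzero $C^\infty$ function $g$, supported in $[1/3,2/3]$ and orthogonal to every $\Phi_{j_0,k}$. This is possible because only finitely many conditions are involved. Then $[g,v_{j,k}]=0$ for $j<j_0$. At each level $j\ge j_0$ there are $O(2^j)$ nonzero coefficients, and by Taylor's formula they are $O(2^{-j(N+1/2)})$. So
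$$f=\sum_\lambda2^{j\alpha}[g,v_\lambda]\psi_\lambda$$
is supported in $[0,1]$ and satisfies $2^{j(\sigma+1/2-1/p)}\|\theta_j\|_p\lesssim2^{j(\sigma+\alpha-N)}$. As (ii) fails, $f\in\mathcal V$. As $(v_\lambda)$ is complete, $Kf=g$. Hence $\mathcal X\ne\{0\}$. ∎

*Verification of (8).* For the filter of Remark 2,
$$\frac{|\mu(\xi)|^2}{|1+e^{-\mathrm i\xi}|^2}=\frac{1+2\zeta-4\zeta\cos\xi+2\zeta\cos2\xi}{4}.$$
This is nonzero at $\pi$, so $N=1$ and it equals $|\mu_1|^2$. Direct calculation gives
$$T1=\tfrac12+\zeta+\zeta\cos\xi,\qquad T\cos\xi=-\zeta-\zeta\cos\xi,$$
and $T\cos2\xi$ equals $(\zeta/2)\cos2\xi$ plus terms of lower degree. The eigenvalues are $\zeta/2$ and $(1\pm\sqrt{1+8\zeta})/4$. So $\rho=(1+\sqrt{1+8\zeta})/4$, and $\rho\ge4^{-d}$ is equivalent to (8).

### 5.5 Proof of Theorem 4

In Section 5.1, take $\delta=n^{\beta-1/2}$ and $a=\alpha+1/2-\beta$. Then
$$\tau_j=n^{\beta-1/2}2^{j(\alpha-\beta)},\qquad Q=n^{-r(\sigma,H_\beta)},$$
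and $j_*\le J$ for large $n$.

*Lower bound.* Let $0\le j\le J$ and $x(i)=v_{j,k}(i/n)$. By $\beta$-regularity,
$$\|x(\cdot+2^l)-x\|_2^2\lesssim n\min(1,2^{l+j-J})^{2\beta},\qquad l\ge0.$$
For $0<|\xi|\le\pi$, some $l\ge0$ has $\pi/2<2^l|\xi|\le\pi$. Hence $|\xi|^{2d}\lesssim\sum_{l\ge0}4^{-ld}|1-e^{\mathrm i2^l\xi}|^2$. Since $\beta<d$,
$$\int_{-\pi}^\pi|\xi|^{2d}|\tilde x|^2\lesssim n\,4^{(j-J)\beta}\sum_{l\ge0}4^{l(\beta-d)}\lesssim n^{1-2\beta}4^{j\beta}.$$
By (4), adding a fixed multiple of $\tau_j\psi_{j,k}$ to $f$ gives a bounded divergence. By (10), the functions $c\tau_{j_*}\sum_{\Lambda_*}\pm\psi_\lambda$ lie in $\mathcal F$ for small $c$. Assouad's lemma gives $R_n\gtrsim Q$.

*Upper bound for $K_\beta$.* We read each coefficient from a copy placed at a frequency of order $n$. Write $[g,g']_n=n^{-1}\sum_ig(i/n)g'(i/n)$, with norm $\|\cdot\|_n$. For $j\le J-6$, put
$$m(j)=J-j-4,\qquad w^*_\lambda=w^{m(j)}_\lambda.$$
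By (6), the spectrum of $w^*_\lambda$ lies in $\pm(n/4,3n/8)$. We claim that, for $\lambda'=(j',k')$ with $j'\le J-6$ and every $m\ge1$,
$$[w^m_{\lambda'},w^*_\lambda]_n=[w^m_{\lambda'},w^*_\lambda].\tag{19}$$

If $j'+m+2\le J-2$, both spectra lie in $(-n/2,n/2)$, and (19) follows from Poisson summation. Otherwise $2^{j'+m+2}$ is a multiple of $n/2$. The spectrum of $w^m_{\lambda'}$ then lies within $n/8$ of $(n/2)\mathbb Z$, while that of $w^*_\lambda$ lies at distance more than $n/8$ from it. The spectra are disjoint modulo $n$, so both sides of (19) vanish. In particular, the $w^*_\lambda$ are orthonormal for $[\cdot,\cdot]_n$.

Let $g^>$ be the part of the series (5) with $j>J-6$. By (19), for $\lambda\in\Lambda$ with $j\le J-6$,
$$c_\beta^{-1}2^{j\alpha+m(j)\beta}\,\frac1n\sum_iy_i\,w^*_\lambda(i/n)=\theta_\lambda+z_\lambda+b_\lambda,\tag{20}$$
where $z_\lambda$ is the contribution of the errors and
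$$b_\lambda=c_\beta^{-1}2^{j\alpha+m(j)\beta}[g^>,w^*_\lambda]_n.$$
The error spectral density is bounded on $\pi/2\le|\xi|\le3\pi/4$, which contains the spectrum of the sampled $w^*_\lambda$. So $z_\lambda$ is centered normal with standard deviation $\lesssim2^{j\alpha+m(j)\beta}n^{-1/2}\asymp\tau_j$.

It remains to bound the bias. By the decay of $v$ and the Cauchy–Schwarz inequality, the square of the level $j$ part of (5) at $x$ is at most a multiple of
$$2^{j(1-2\alpha)}\sum_k\theta_{j,k}^2(1+|2^jx-k|)^{-2}.$$
For $j>J-6$, the sum of $(1+|2^ji/n-k|)^{-2}$ over $i$ is bounded. From (9) and $\sigma'+\alpha>1/2$,
$$\|g^>\|_n\lesssim n^{-1/2}\sum_{j>J-6}2^{-j(\sigma'+\alpha-1/2)}\lesssim n^{-\sigma'-\alpha}.$$
The factor multiplying $[g^>,w^*_\lambda]_n$ in $b_\lambda$ has order $n^\beta2^{j(\alpha-\beta)}$. This is $\lesssim n^\alpha+n^\beta$ for $0\le j\le J$. By Bessel's inequality, and since $a>0$,
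$$\Big(\sum_{\lambda:\,j\ge0}b_\lambda^2\Big)^{1/2}+\sum_{\lambda:\,j<0}2^{j/2}|b_\lambda|\lesssim(n^\alpha+n^\beta)n^{-\sigma'-\alpha}\le n^{-\sigma'}+\delta.\tag{21}$$

Apply the soft thresholds of Lemma 1 to (20), with $j_1=J-6$. The soft rule is 1-Lipschitz. So, up to a constant, (21) bounds the change in the estimate caused by the $b_\lambda$, in the norm of $L^2[0,1]$. As $\delta^2\le Q$,
$$R_n(K_\beta;\mathcal F)\lesssim Q+n^{-2\sigma'}.$$
Condition (7) with $H_\beta$ gives $(\sigma-\sigma')a<\sigma/2$. Therefore
$$\sigma'(\sigma+a)=\sigma(\sigma'+a)-(\sigma-\sigma')a>\sigma(\sigma'+a-\tfrac12)>\sigma(\tfrac12-\beta).$$
This gives $n^{-2\sigma'}\le Q$ and completes the proof. ∎

## References

Benhaddou, R., Kulik, R., Pensky, M. and Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. J. Statist. Plann. Inference **148**, 1–19.

Birkhoff, G. (1967). Linear transformations with invariant cones. Amer. Math. Monthly **74**, 274–276.

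Cohen, A., Daubechies, I. and Ron, A. (1996). How smooth is the smoothest function in a given refinable space? Appl. Comput. Harmon. Anal. **3**, 87–89.

Daubechies, I. (1992). Ten Lectures on Wavelets. SIAM, Philadelphia.

Didier, G., Jaffard, S. and Pipiras, V. (2013). On the vaguelet and Riesz properties of $L^2$-unbounded transformations of orthogonal wavelet bases. J. Approx. Theory **176**, 94–117.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. Ann. Statist. **22**, 238–270.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. Appl. Comput. Harmon. Anal. **2**, 101–126.

Donoho, D. L. and Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. Ann. Statist. **20**, 944–970.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. IEEE Trans. Inform. Theory **45**, 1735–1741.

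Eirola, T. (1992). Sobolev characterization of solutions of dilation equations. SIAM J. Math. Anal. **23**, 1015–1030.

Golubov, B. I. (1964). On Fourier series of continuous functions with respect to a Haar system. Izv. Akad. Nauk SSSR Ser. Mat. **28**, 1271–1296.

Johnstone, I. M. (1999). Wavelet shrinkage for correlated data and inverse problems: adaptivity results. Statist. Sinica **9**, 51–83.

Johnstone, I. M. and Paul, D. (2014). Adaptation in a class of linear inverse problems. arXiv:1310.7149.

Meyer, Y. (1992). Wavelets and Operators. Cambridge University Press.

Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer, New York.

Villemoes, L. F. (1992). Energy moments in time and frequency for two-scale difference equation solutions and wavelets. SIAM J. Math. Anal. **23**, 1519–1543.

Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. Ann. Statist. **24**, 466–484.

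Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. J. Statist. Plann. Inference **64**, 45–55.

Wishart, J. R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. J. Statist. Plann. Inference **143**, 867–881.

Yang, Y. (2001). Nonparametric regression with dependent errors. Bernoulli **7**, 633–655.
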